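# Brownian Heating and Chaos of the Leap-Frog Algorithm in a Frozen Gaussian Process Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Mazumder, Banerjee and Bhattacharya built a spatio-temporal process by running the leap-frog algorithm in a potential drawn once from a Gaussian process. We study the undamped scheme over infinite time. The exact flow then conserves energy, and all its orbits are bounded. We prove that at every step size the discrete scheme has an invariant set on which it is chaotic and heats up. This set contains all but a fraction $O(w^{-c})$ of the states with momentum at most $w$. On it, the Lyapunov exponent equals that of an Anderson model, and the rescaled energy converges to the square of a Brownian motion. The convergence holds for almost every fixed potential and every absolutely continuous initial law. Distinct spatial sites become asymptotically independent, however close they are. The results cover Matérn kernels with $\nu>2$ and the squared exponential kernel. For the latter, the scheme is a real-analytic area-preserving twist map in which this diffusion coexists with elliptic islands.

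## 1 Introduction

Gaussian processes are widely used as priors for the unknown functions that drive a dynamical system. Mazumder, Banerjee and Bhattacharya (2022) used one as the potential energy of a Hamiltonian, and ran a modified leap-frog algorithm at each spatial site. One of their main aims was a dynamic model in which dependence fades over space and time. This is delicate because the potential is drawn only once. After that the model is a deterministic map, with no noise to erase the past. The underlying question is whether these dynamics generate their own randomness, and with what law.

Error analysis concerns bounded times. Bhattacharya (2026) proved mean-square convergence of the scheme on finite intervals. For analytic potentials, Benettin and Giorgilli (1994) showed that energy is nearly conserved for exponentially long times, provided the orbit stays in a compact set.

With a sinusoidal potential, the leap-frog scheme is the standard map, for which Chirikov (1979) predicted chaos and diffusion of momentum. Positive Lyapunov exponents were obtained by Blumenthal, Xue and Young (2017) after adding noise at each step, and by Berger and Turaev (2019) after a smooth perturbation. Positive metric entropy at large parameters was recently established by OpenAI (2026) and made effective by Slijepčević (2026). The diffusion limit of Blumenthal, De Simoi and Zhang (2018) lets the parameter grow with the number of steps. Dolgopyat, Fayad and Okunev (2026) treat periodically repeated random maps over long but finite times.

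For frozen random potentials, Pelayo and Rezakhanlou (2013) studied fixed points of stationary twist maps, and Enciso, Peralta-Salas and Romaniega (2022) found horseshoes and invariant tori. Diffusion limits at weak coupling are due to Kesten and Papanicolaou (1980), Dürr, Goldstein and Lebowitz (1987), and Komorowski and Ryzhik (2006). The closest result is that of Dolgopyat and Koralov (2009). They treat a non-gradient force of fixed strength in dimension at least four, averaging over the force. There the speed tends to infinity and the path avoids its past. They point out that a recurrent speed requires new ideas.

We know of no earlier invariance principle for the energy of a single analytic area-preserving twist map with mixed phase space. We prove one here, without added noise, without averaging over the potential, and without a small or large parameter.

The difficulty is that in one dimension the particle slows down repeatedly and recrosses its own path. At low speed it may stick near an island, or turn round and retrace its steps, undoing the chaos it has built up. The key step, Lemma 3.2, shows that such cancellations are short, and it needs no description of the slow motion. We also use three established ideas: the spectral averaging of Wegner (1981), the two-replica method of Bolthausen and Sznitman (2002), and conditioning on short unstable curves as in Dolgopyat (2004).

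Section 2 describes the model and states the main results. Section 3 states the lemmas on which they rest, and Section 4 concludes. Gaussian preliminaries are in Appendix A and the remaining proofs are in Appendix B.

## 2 The leap-frog model and its long-time behaviour

### 2.1 The model and assumptions

Fix a step size $\delta>0$ and a mass $M>0$. The position $y_t\in\mathbb R$ and momentum $x_t\in\mathbb R$ evolve by

$$y_{t+1}=y_t+\frac{\delta}{M}\Big(x_t-\frac\delta2V'(y_t)\Big),\qquad x_{t+1}=x_t-\frac\delta2\{V'(y_t)+V'(y_{t+1})\}.\tag{1}$$

This is the model of Mazumder et al. with damping parameters $\alpha=\beta=1$, which is the Hamiltonian case. Write $T$ for the map (1) and $H_t=x_t^2/(2M)+V(y_t)$ for the energy. We assume the following.

**A1.** $V$ is a centered stationary Gaussian process. Its covariance $c_V$ has a Hölder continuous fourth derivative, and $c_V^{(j)}$ decays faster than every power for $0\le j\le4$.

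**A2.** The spectral density of $V$ is at least $ce^{-C\xi^2}$ for $|\xi|\ge1$, with $c,C>0$.

**Remark 1.** The squared exponential kernel and the Matérn kernels with $\nu>2$ satisfy A1 and A2. Under A1 we may fix $\theta\in(0,1]$ such that $c_V^{(4)}$ and the paths of $V''$ are locally $\theta$-Hölder. The process is ergodic and unbounded above on both half-lines, so every orbit of the exact Hamiltonian flow is bounded.

**Definition 1.** Put $F=-\delta^2V'/M$, $\sigma^2=\operatorname{var}F(0)$, $\tau^2=\operatorname{var}F'(0)$ and $\sigma_V^2=\operatorname{var}V'(0)$. Let $\gamma$ be the Lyapunov exponent of the independent matrices

$$A(\xi)=\begin{pmatrix}2+\xi&-1\\1&0\end{pmatrix},\qquad \xi\sim N(0,\tau^2).$$

These are the transfer matrices of an Anderson model, and $\gamma>0$ by the theorem of Furstenberg (1963).

### 2.2 Main results

For $K\subset\mathbb R^2$, let $\operatorname{dens}K=\lim_{L\to\infty}(2L)^{-1}\operatorname{Leb}(K\cap\{|y|\le L\})$. Let $B$ denote standard Brownian motion. Processes converge in law for the locally uniform topology.

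**Theorem 2.1.** *Assume A1 and A2, and let $\delta,M>0$ be arbitrary. There are constants $c,C>0$ and a $T$-invariant set $\mathcal E=\mathcal E_V\subset\mathbb R^2$ such that the following hold for almost every $V$.*

*(a) For all $w\ge1$, $\operatorname{dens}(\{|x|\le w\}\setminus\mathcal E)\le Cw^{1-c}$.*

*(b) At every point of $\mathcal E$, $\;t^{-1}\log\|DT^t\|\to\gamma$ as $t\to\infty$.*

*(c) If $(y_0,x_0)$ has any absolutely continuous law concentrated on $\mathcal E$, then*

$$\left(\frac{|x_{\lfloor nt\rfloor}|}{\sqrt n},\ \frac{H_{\lfloor nt\rfloor}}{n}\right)_{t\ge0}\Longrightarrow\left(\delta\sigma_V|B_t|,\ \frac{\delta^2\sigma_V^2}{2M}B_t^2\right)_{t\ge0}.$$

*(d) If $V$ has $C^\infty$ paths, the complement of $\mathcal E$ contains a union of invariant circles with positive density.*

In the spatio-temporal model, each site $s$ has its own mass $M_s$ and initial state, and all sites share $V$. Let $H_t(s)$ be the energy at $s$, and let $\mathcal E(s)$ be the set of Theorem 2.1 for the mass $M_s$.

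**Corollary 2.1.** *Suppose that the initial states at $s_1,\dots,s_m$ are independent of $V$ and have an everywhere positive joint density. For almost every $V$, the event that each site $s_i$ starts in $\mathcal E(s_i)$ has positive probability. Given $V$ and this event,*

$$\big(n^{-1}H_{\lfloor nt\rfloor}(s_i)\big)_{i\le m}\Longrightarrow\Big(\frac{\delta^2\sigma_V^2}{2M_{s_i}}\big(B^{(i)}_t\big)^2\Big)_{i\le m},$$

*where the Brownian motions $B^{(i)}$ are independent.*

**Remark 2.** The density assumption holds at any distinct sites when the initial position and momentum are independent Gaussian fields with squared exponential covariances. In the limit process, the energies at two sites are independent. At one site, the energies at times $0<t\le t'$ have correlation $t/t'$.

**Remark 3.** The constant $C$ in (a) depends on $\delta$. The theorem fixes $\delta$ and lets time grow, so it is consistent with near-conservation of energy at bounded momentum as $\delta\to0$. By (d), the restriction to $\mathcal E$ cannot be removed.

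## 3 Analysis of the model

### 3.1 The potential seen from the particle

Put $v_t=y_{t+1}-y_t=\delta x_t/M+F(y_t)/2$. Then (1) becomes

$$\Delta y_t:=y_{t+1}-2y_t+y_{t-1}=F(y_t).$$

A pair $(F,v)$ will stand for the orbit with $y_0=0$ and $v_0=v$. Let $\mu$ be the product of the law of $F$ with Lebesgue measure in $v$. Advancing one step and recentering gives the invertible map

$$S(F,v)=(F(v+\cdot),\,v+F(v)).$$

This is a translation of $F$ followed by a translation of $v$, so it preserves $\mu$. So does the time reversal $(F,v)\mapsto(F,F(0)-v)$.

Let $z_t=(y_{t+1},y_t)$. The derivative of $z_t$ with respect to $z_r$ is

$$A_{r,t}=A(F'(y_t))\cdots A(F'(y_{r+1})).$$

Let $e_1,e_2$ be the standard basis. Changing $v_r$ with $y_r$ fixed moves $z_r$ along $e_1$.

Throughout, $n$ is a large integer. Constants may depend on $\delta$, $M$ and the law of $V$. We fix

$$c_0=\tfrac19\min(10^{-3},\theta/10),\qquad a=c_0/20,\qquad D=7+9/\theta,$$

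$$\ell=n^{0.999},\qquad k=\lceil n^{1-3a}\rceil,\qquad k'=k\lceil\log^2n\rceil,\qquad u=n^{1/2-a}.$$

Thus $\ell\ll k$ and $\sqrt{k'}\log n\ll u$. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. A set of pairs $(F,v)$ is negligible if, for every $p$, its part in $\{|v|\le n^p\}$ has $\mu$-measure $O(n^{-p})$.

**Lemma 3.1.** *Outside a negligible set the following two properties, jointly called (R), hold.*

*(R1) On $[-n^4,n^4]$, $|F|$, $|F'|$ and the $\theta$-Hölder constant of $F'$ are at most $\log n$.*

*(R2) If $0\le r\le t\le n$ and $|v_r|\ge\max(n^{1/4},2\sqrt{t-r}\log n)$, then for $j=1,2$,*

$$|v_t-v_r|\le\sqrt{t-r}\log n,\qquad \big|\log|A_{r,t}e_j|-\gamma(t-r)\big|\le n^{0.001}\sqrt{t-r}.$$

*If $|v|\le2n$, then (R) implies*

$$|v_t-v_r|\le6\big(\sqrt{t-r}\log n+n^{1/4}\big),\qquad 0\le r\le t\le n.\tag{2}$$

### 3.2 Absence of long cancellations

The only information needed about slow motion is the occupation bound

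$$\#\{0\le t\le n:|v_t|\le w\}\le w\,n^{1/2+a/2}\quad\text{for all }w\ge1.\tag{O}$$

**Lemma 3.2.** *Outside a negligible set, if $|v|\le2n$ and (O) holds, then for every unit vector $e$ there is $t_*\in[0,n]$ with*

$$\big|\log|A_{0,t}e|-\gamma(|t-t_*|-t_*)\big|\le n^{0.9985},\qquad 0\le t\le n.$$

So a tangent vector may shrink and then grow, but it cannot grow substantially and then shrink. This will give the hyperbolicity property

$$\|A_{r,t}\|\le e^{\gamma(t-r)+\ell},\qquad |A_{0,t}e_1|\ge e^{\gamma t-\ell},\qquad 0\le r\le t\le n.\tag{H}$$

### 3.3 Brownian approximation

Let $g_1(z)$ be $z$ clipped to $[-\log n,\log n]$. Let $g_2=g_1^2-E\,g_1(Z)^2$, where $Z\sim N(0,\sigma^2)$. Put $G(F,v)=(v_{k'+k}-v_{k'})/\sqrt k$.

**Definition 2.** The pair $(F,v)$ is *mixing* if

$$\Big|\frac1{|J|}\int_Jg_j(G(F,v'))\,dv'\Big|\le n^{-c_0},\qquad j=1,2,$$

for every interval $J\ni v$ with $e^{-\gamma k'-2D\ell}\le|J|\le1$.

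**Lemma 3.3.** *For every $w$, the non-mixing pairs with $u/2\le|v|\le w$ have $\mu$-measure at most $Cwn^{-c_0}$.*

The next lemma transfers this local property to the initial velocity.

**Lemma 3.4.** *Let $(F,v)$ satisfy (R) and (H), with $|v|\le2n$. Let $k'\le t\le n$, and let $I\ni v$ be an interval with length between $\frac12e^{-\gamma t-D\ell}$ and $e^{-\gamma t-D\ell}$.*

*(i) Every orbit with initial velocity in $I$ stays within $e^{-\ell}$ of the given one up to time $t$.*

*(ii) Suppose also that $t\le n-k$, $|v_t|\ge u$, and $S^{t-k'}(F,v)$ is mixing. Then for $j=1,2$ the average over $I$ of $g_j((v_{t+k}-v_t)/\sqrt k)$ has modulus at most $2n^{-c_0}$.*

**Definition 3.** The pair $(F,v)$ is *$n$-good* if it satisfies (R), (O), (H) and

$$\#\{0\le t\le n:|v_t|\ge u/2,\ S^t(F,v)\text{ is not mixing}\}\le n^{1-c_0/2}.\tag{X}$$

From now on $N\le n$ are large powers of $2$, and $P_N=\{N\le|v|\le2N\}$.

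**Lemma 3.5.** *Fix $F$. Let $v$ be uniform on $P_N$ and put $\bar v=\lfloor nv\rfloor/n$. On an extended probability space there is a Brownian motion $B$, independent of $\bar v$, with the following property. Let $\Gamma$ be the Skorokhod reflection at zero of $|\bar v|+\sigma B$. With probability at least $1-n^{-a}$, either $(F,v)$ is not $n$-good or*

$$\max_{0\le t\le n}\big||v_t|-\Gamma_t\big|\le n^{1/2-a/5}.$$

**Lemma 3.6.** *The pairs with $v\in P_N$ that fail to be $n$-good for some dyadic $n\ge N$ have $\mu$-measure at most $CN^{1-a^2/24}$.*

## 4 Summary and conclusion

The undamped leap-frog model does forget its past, although its potential is frozen and it receives no noise. The mechanism is chaos created by the discretization. On the heating set, the law of the energy and the Lyapunov exponent are those one would predict by redrawing the potential at every step. On the islands that prediction fails for all time.

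Three questions are not settled here. We do not control the sign of the momentum, so we obtain no limit theorem for the position. We do not show that almost every unbounded orbit lies in $\mathcal E$. Finally, the proof uses preservation of area, so it does not cover the damped range $|\alpha|,|\beta|<1$ in which Mazumder et al. fit data.

## Appendix A. Gaussian preliminaries

A *query* is an observation of $F$ or $F'$ at a point chosen measurably from the earlier answers. By induction on the number of queries, the conditional law of $F$ is the Gaussian law it would have if the points had been fixed in advance. Write $c_F$ for the covariance of $F$.

**Lemma A.1.** *Suppose at most $n^2$ groups of queries are made. Each group is $F(x)$, alone or with one of $F(x')$ and $F'(x)$, and is chosen before its answers are seen. Suppose points in different groups are more than $n^{0.01}$ apart. Then, up to a negligible error in total variation, each group may be answered by an independent copy of $F$.*

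*Proof.* If $0<|x'-x|\le1$, replace the answer $F(x')$ by $(F(x')-F(x))/(x'-x)$. We have $|c_F(z)|<c_F(0)$ for $z\ne0$ and $c_F\to0$ at infinity, and $F(x)$ and $F'(x)$ are independent. So the covariance matrix of each group is uniformly bounded above and below. Standardize each group.

The density of a sequence of answers is the Gaussian density whose covariance is computed at the points that this sequence determines. By A1 this covariance is $I+O(n^{-p})$ for every $p$. The ratio to the standard density is therefore $1+O(n^{-p})$ on the ball of radius $n^2$, whose complement is negligible. $\square$

**Lemma A.2.** *Let $P\subset\mathbb R\setminus\{0\}$ be finite, and let $\Theta=1+\sum_{p\in P}\min(1,1/|p|)$. Given $F(0)$ and the values of $F$ and $F'$ on $P$, the standard deviation of $F'(0)$ is at least $e^{-C\Theta^2}\prod_{p\in P,\,|p|<1}p^2$.*

*Proof.* Put $\Lambda=\pi\Theta+1$ and

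$$h(x)=\sin(\Lambda x)\,\frac{\sin x}{x}\prod_{|p|\ge1}\cos^2\frac{\pi x}{2p}\prod_{|p|<1}\sin^2(x-p).$$

Then $h(0)=0$, $h=h'=0$ on $P$, and $\|h\|_2\le\sqrt\pi$. The spectrum of $h$ lies in $1\le|\xi|\le2\pi\Theta+1$. By A2, $h$ belongs to the Cameron–Martin space of $F$, with norm at most $e^{C\Theta^2}$. The Gaussian variable associated with $h$ is orthogonal to all the conditioning variables, and its covariance with $F'(0)$ is $h'(0)\ge\prod_{|p|<1}(p/2)^2$. Apply Cauchy–Schwarz. $\square$

**Lemma A.3.** *Suppose that each $\xi_i$, given the past, is centered Gaussian with variance within $\epsilon\le\tau^2/2$ of $\tau^2$. Let $e$ be a unit vector. Outside a negligible event, for all $j\le n^2$,*

$$\big|\log|A(\xi_j)\cdots A(\xi_1)e|-\gamma j\big|\le C\epsilon j+n^{0.001}\sqrt j.$$

*Proof.* First let $\epsilon=0$. The slope of a vector evolves by $z\mapsto1/(2+\xi-z)$. After one step, $|z|\le1$ with probability bounded below. After a second step, $1/z$ has a density bounded below on $[0,1]$. This is Doeblin's condition, so the Poisson equation has a bounded solution. That is, there is a bounded function $\chi$ of the direction such that $\Phi(W)=\log|W|+\chi(W)$ satisfies

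$$E\,\Phi(A(\xi)W)=\Phi(W)+\gamma.$$

The increments of $\Phi$ are bounded by $C+\log(4+|\xi|)$. Changing the variance by $\epsilon$ thus changes their mean by $O(\epsilon)$. By Burkholder's inequality, the martingale part has $p$th moment $O(j^{p/2})$ for every $p$. Markov's inequality completes the proof. $\square$

## Appendix B. Proofs of the results

### B.1 Proof of Lemma 3.1

The $C^{1,\theta}$ norm of $F$ on a unit interval has Gaussian tails, by Fernique's theorem. A union bound gives (R1). The same argument shows that $|v_t-v|\le n^2$ for $|t|\le n$ outside a negligible set. By invariance of $\mu$, it follows that $\bigcup_{|t|\le n}S^{-t}K$ is negligible whenever $K$ is.

It is thus enough to prove (R2) for $r=0$ and fixed $t$ and $v$. Query $(F,F')$ at $y_1,\dots,y_t$, stopping if $|v_i-v|>|v|/2$. By Lemma A.1 the answers may be taken independent. The Gaussian maximal inequality and Lemma A.3 give (R2).

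For (2), let $w=\max(n^{1/4},2\sqrt{t-r}\log n)$. Either $|v_i|<w$ throughout $[r,t]$, or (R2) applies from the first time at which $|v_i|\ge w$. In both cases $|v_t-v_r|\le3w$. $\square$

### B.2 Proof of Lemma 3.2

Assume (R) and (O). Write $A_{0,t}e=(\psi_{t+1},\psi_t)$, so that $\Delta\psi_t=F'(y_t)\psi_t$. Put

$$L_t=\log\max(|\psi_{t-1}|,|\psi_t|,|\psi_{t+1}|).$$

Both $|L_{t+1}-L_t|$ and $\big|L_t-\log|A_{0,t}e|\big|$ are at most $\log n$. Set

$$\omega=n^{0.06},\qquad m_1=\lceil n^{0.08}\rceil,\qquad m_2=\lceil n^{0.1}\rceil,\qquad\eta=\exp(-n^{0.09}).$$

**Step 1: the local profile.** Call $t$ *fast* if $|v_t|\ge n^{1/4}$. On an interval of fast times, $y$ is monotone by (R1).

Let $J=[r,r']$ consist of fast times, with $r'-r\le10m_2$. Let $\Psi^\pm_t$ be the solutions that start at time $r$ from the most expanded and most contracted unit vectors of $A_{r,r'}$. By (R2),

$$\log|\Psi_t^\pm|\le\pm\gamma(t-r)+Cn^{0.051}\qquad(t\in J).$$

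Also $|\Psi_t^+\wedge\Psi^-_t|=1$. Expanding $\psi$ in this basis shows that, for some $c_J$ and some $t_J\in J$,

$$\big|L_t-c_J-\gamma|t-t_J|\big|\le\omega/2\qquad(t\in J).\tag{3}$$

Call $t$ *rising* if $[t-2m_2,t+2m_2]\subset[0,n]$ consists of fast times and

$$|L_{t+j}-L_t-\gamma j|\le\omega\qquad(|j|\le m_2).$$

Define *falling* in the same way with $-\gamma$. All other times are *neutral*.

Suppose $t$ lies at least $10m_2$ inside a maximal fast interval and is not falling. By (3) on $[t-5m_2,t+5m_2]$, all times in $[t+2m_2,t+4m_2]$ are rising. Iterating, each maximal fast interval contains $O(m_2)$ neutral times. By (O), at most $n^{3/4+a}$ times are not fast. Hence at most $n^{0.87}$ times are neutral.

**Step 2: spectral averaging.** Call $t$ *crowded* if

$$\Theta_t:=\sum_{i=0}^n\min(1,|y_i-y_t|^{-1})>n^{0.03}.$$

We claim that, outside a negligible set, the following statement and its time reversal hold for every nonzero solution $\psi$.

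> (W) If $t$ is falling and not crowded, $r<t-m_2$ is rising, and $L_r\le L_t$, then $|y_i-y_t|<n^{-2}$ for some $i\in(r,t)$.

By invariance of $\mu$ under $S$ and time reversal, it is enough to bound the probability of a failure with $t=0$, for fixed $r\ge-n$ and fixed $|v|\le n^2$. We may assume (R) for the recentered orbit. Only the times in $[r-m_2,m_2]$ will be used.

Suppose (W) fails. Since $0$ is falling, $A_{0,m_2}$ does not expand $\psi_1e_1+\psi_0e_2$. By (R2), this forces $|\psi_1|\le e^{Cn^{0.051}}|\psi_0|$. Normalize so that $\psi_0=1$. Then $L_0\le\omega$, and for $m\in\{m_1,m_2\}$,

$$\psi_0=1,\qquad|\psi_i|\le e^{2\omega}\ \ (r-m\le i\le r),\qquad L_{r-m},\,L_m\le-\gamma m+2\omega.\tag{4}$$

Apart from $i=0$, at most one $i\in[r-m_2,m_2]$ has $|y_i|<n^{-2}$, and it lies in $[r-m_2,r]$. If it exists and $|y_i|\le\eta$, take $(m,\epsilon)=(m_1,\eta^{\theta/3})$. Otherwise take $(m,\epsilon)=(m_2,0)$. We bound the two cases separately.

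Observing $F$ very near $0$ would reveal $F'(0)$, so we avoid such queries. Let $\pi(x)=0$ for $|x|\le\eta$, and $\pi(x)=x$ otherwise. On the window $[r-m,m]$ define

$$\tilde y_0=0,\qquad \tilde y_1=v,\qquad\Delta\tilde y_i=F(\pi\tilde y_i),\qquad Z=\{i:\pi\tilde y_i=0\}.$$

Let $\mathcal F$ be generated by the queries $F(\pi\tilde y_i)$ for all $i$ in the window and $F'(\tilde y_i)$ for $i\notin Z$. Put $U_i(\xi)=\xi$ on $Z$, and $U_i(\xi)=F'(\tilde y_i)$ elsewhere.

In the second case $\tilde y=y$. In the first case $\tilde y_i=y_i$ for $i\ge r$, and $|\tilde y_i-y_i|\le\eta n^{m_1}\le\eta^{1/2}$ on $[r-m,r]$. In both cases $|Z|\le2$, and $\xi=F'(0)$ satisfies

$$\Delta\psi_i=U_i(\xi)\psi_i\ \ (r<i\le m),\qquad|\Delta\psi_i-U_i(\xi)\psi_i|\le\epsilon\ \ (r-m\le i\le r).\tag{5}$$

Since $0$ is not crowded, Lemma A.2 bounds the standard deviation of $F'(0)$ given $\mathcal F$ from below. The bound is $e^{-Cn^{0.06}}$ in the first case and $\eta^2e^{-Cn^{0.06}}$ in the second. In both cases it exceeds $e^{-\gamma m/2}$.

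Let $\Xi$ be the set of $\xi$ for which some sequence satisfies (4) and (5). This set is determined by $\mathcal F$. If $\psi$ and $\phi$ correspond to $\xi,\xi'\in\Xi$, summing $\phi\Delta\psi-\psi\Delta\phi$ over the window gives

$$|\xi-\xi'|\,\Big|\sum_{i\in Z}\psi_i\phi_i\Big|\le4e^{-2\gamma m+4\omega}+2(m+1)\epsilon e^{2\omega}\le e^{-\gamma m}.$$

The sum is at least $1$ if $Z=\{0\}$, or if $|Z|=2$ and $\psi,\phi$ have the same sign at the other point of $Z$. So, when $|Z|\le2$, two intervals of length $e^{-\gamma m}$ cover $\Xi$. Conditioning on $\mathcal F$, each case has probability at most $2e^{-\gamma m/2}$. This proves (W).

**Step 3: counting.** For $0<\kappa<1/2$, cut $[0,n]$ into $O(n^\kappa)$ blocks of length at most $n^{1-\kappa}$. Call a block fast if all its times are fast. By (2) and (O), the other blocks contain at most

$$Cn^{1-\kappa/2+a}\log n\tag{6}$$

times in total. In a fast block, $\sum_t\Theta_t\le Cn\log n$. Taking $\kappa=0.02$ shows that at most $n^{0.991}$ times are crowded.

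Call a falling time $t$ *enclosed* if $L_r\le L_t$ for some $r\in[0,t-m_2)$, and let $r(t)$ be the largest such $r$. Define enclosed rising times symmetrically. We show that few times are enclosed. Let $t$ be an enclosed falling time and $r=r(t)$.

First, $r$ is not falling. Otherwise $L_{r+m_1}<L_t$, so $r+m_1\in[t-m_2,t-m_2+m_1)$ by maximality. But $L>L_t$ on that interval, since $t$ is falling.

Second, at most $2m_2+1$ falling times share the value $r$. Indeed $L_{r+1}>L_t$, so $L_r\ge L_t-\log n$. If $r(t')=r$ with $t'>t+2m_2$, then

$$L_{t+m_2}>L_{t'}\ge L_r\ge L_t-\log n,$$

which is impossible because $t$ is falling.

Call a time a *root* if it is neutral, or crowded, or enclosed with $r(t)$ neutral. By the above, there are at most $2n^{0.991}$ roots.

Now suppose that $t$ is not a root. Then $r$ is rising, and (W) gives $i\in(r,t)$ with $|y_i-y_t|<n^{-2}$. As the orbit is fast near $t$, we have $i<t-m_2$, and so $L_i>L_t$. If $i$ is rising, the later time $t$ shows that it is enclosed. If $i$ is falling, the earlier time $r-m_2$ shows that it is enclosed. Otherwise $i$ is a root. The same argument applies to enclosed rising times.

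Repeat the passage from $t$ to $i$. Since $L$ increases strictly, we reach a root within $n$ steps. Thus every enclosed time has its position within $1/n$ of the position of a root. A fast block contains at most one such time for each root. Taking $\kappa=0.006$ in (6), at most $n^{0.998}$ times are enclosed.

**Step 4: conclusion.** If $t$ is rising and $t'>t+m_2$ is falling, comparing $L_t$ with $L_{t'}$ shows that one of them is enclosed. Let $t_*$ be the first rising time that is not enclosed, or $n$ if there is none. With at most $2n^{0.998}$ exceptions, the times before $t_*$ are falling and those after it are rising. Sum $(L_{i+m_2}-L_i)/m_2$ over $0\le i\le t-m_2$. This gives the stated profile, with error at most $Cn^{0.998}\log n+n\omega/m_2$. $\square$

### B.3 Proof of Lemma 3.3

Let $\epsilon=e^{-\gamma k'-3D\ell}$, and let $\bar g_j(F,v)$ be the average of $g_j(G(F,\cdot))$ over $[v-\epsilon,v+\epsilon]$. We prove that

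$$E\,\bar g_j(F,v)^2\le n^{-3c_0}\qquad(|v|\ge u/4).\tag{7}$$

On the intervals of Definition 2, the averages of $g_j(G)$ and $\bar g_j$ differ by $O(e^{-\ell})$. So (7) and the Hardy–Littlewood maximal inequality in $L^2(dv)$ give the lemma.

Take $v>0$; the other case is symmetric. Let $y'$ and $y''$ be orbits in the same potential, with independent initial velocities $v',v''$ uniform on $[v-\epsilon,v+\epsilon]$. The left side of (7) is $E\,g_j(G')g_j(G'')$.

**Step 1: exploring from left to right.** Put $d=\lceil n^{0.01}\rceil$, and start the particles at $y'_1$ and $y''_1$. If their current positions are within $d$, query both kicks together and advance both. Call this a *double move*. Otherwise advance only the particle that is behind. Make $4(k+k')$ moves.

While both velocities lie in $[0.9v,1.1v]$, points queried in different moves are more than $d$ apart. By Lemma A.1 we may answer each move with an independent copy of $F$. Outside a negligible event, the velocities then stay in this range and all kicks have modulus at most $\log n$. Since the two positions differ by at most $2v$, each particle makes at least $k+k'$ steps.

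**Step 2: the number of double moves.** Put $\rho=n^{-0.1}$. A double move is *tight* if the positions are within $\rho$. A *run* is a maximal sequence of consecutive tight moves. A double move is *resonant* if another occurs within the next $d$ moves. There are $O(n/d)$ non-resonant double moves.

Let $w',w''$ be the current velocities. At a resonant move, let $p,p'\in[1,d]$ be the numbers of steps that the particles make before the next double move. Then

$$|pw'-p'w''|\le2d+2d^2\log n\le d^3.$$

For fixed $p,p'$, the process $X=pw'-p'w''$ is a martingale with conditionally Gaussian increments of variance at most $Cd^2$. At a double move with separation $z$, this variance is

$$(p-p')^2c_F(0)+2pp'\{c_F(0)-c_F(z)\}.$$

Hence the variance at any move is at least $c\rho^2$, unless the move is tight and $p=p'$.

Take a convex $\varphi$ with $\varphi''=1_{[-3d^3,3d^3]}$ and $|\varphi'|\le3d^3$. A move with $|X|\le2d^3$ and variance at least $c\rho^2$ raises the conditional mean of $\varphi(X)$ by at least $c'\rho^2$. The total expected increase is at most $Cd^4\sqrt n$. Summing over $p,p'$, the expected number of such moves is at most $Cd^6\sqrt n/\rho^2\le Cn^{0.76}$.

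This counts every resonant move except the tight ones with $p=p'$. If one of those ends a run, the following move is counted instead. So the expected numbers of non-tight double moves and of runs are both $O(n^{0.99})$.

During a run, the vector $W=(y''_j-y'_i,\ y''_{j-1}-y'_{i-1})$ is multiplied by matrices $A(\xi)$, where $\xi$ is conditionally centered Gaussian with variance $\tau^2+O(\rho^\theta)$. At every move of the run after the first, $|W|\le2\rho$.

A run other than the initial one starts with $|W|\ge\rho$, since otherwise the preceding move would have been tight. By Lemma A.3, applied from each move, such runs have length $O(n^{0.002})$ outside a negligible event. The initial run starts with $|W|=|v'-v''|$, which exceeds $\epsilon/n$ with probability $1-O(1/n)$. Its length is then at most $k'+C(\ell+n\rho^\theta)$.

Therefore the expected number of double moves involving a kick of $y''$ with index above $k'$ is $O(n^{1-9c_0})$.

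**Step 3: decoupling.** In the sum defining $G''$, replace each kick made in a double move by an independent $N(0,\sigma^2)$ variable, leaving the dynamics unchanged. Call the result $\tilde G''$. On the negligible event that a sum is incomplete, complete it with independent kicks.

The pair $(G',\tilde G'')$ is the terminal value of a martingale with conditionally Gaussian increments, whose conditional covariances add up to exactly $\sigma^2I$. So $G'$ and $\tilde G''$ are independent $N(0,\sigma^2)$ variables. By orthogonality of martingale increments,

$$E|G''-\tilde G''|^2\le Cn^{1-9c_0}/k.$$

Each $g_j$ has mean zero under $N(0,\sigma^2)$, is bounded by $\log^2n$, and has Lipschitz constant at most $2\log n$. This gives (7). $\square$

### B.4 Proof of Lemma 3.4

Let $\tilde A_{i,j}$ be any product obtained from $A_{i,j}$ by changing each value of $F'$ by at most $e^{-8\ell}$. Expanding in the perturbations and using (H),

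$$\|\tilde A_{i,j}-A_{i,j}\|\le e^{\gamma(j-i)+\ell}\{(1+e^{-7\ell})^n-1\}\le e^{\gamma(j-i)-5\ell}.\tag{8}$$

Consider orbits within $e^{-(D-7)\ell}$ of the given one. By (R1) and the mean value theorem, their derivatives and their mutual differences evolve by such products. Suppose an orbit is within $e^{-\gamma(t-i)-(D-5)\ell}$ of $z_i$ at time $i$. By induction it is within $2e^{-\gamma(t-j)-(D-6)\ell}$ of $z_j$ for $i\le j\le t$. This proves (i).

For (ii), put $r=t-k'$, $\mathbf p=A_{0,t}e_1$ and $\mathbf q=A_{r,t}e_1$. By (2), $|v_r|\ge u/2$. So (H) and (R2) give

$$\big|\log|\mathbf p|-\gamma t\big|\le\ell,\qquad\big|\log|\mathbf q|-\gamma k'\big|\le\ell,\qquad|\mathbf p\wedge\mathbf q|=|A_{0,r}e_1\wedge e_1|\le e^{\gamma r+\ell}.$$

The sine of the angle between $\mathbf p$ and $\mathbf q$ is therefore at most $e^{-2\gamma k'+3\ell}$. Let $\Pi$ denote the component along $\mathbf p$.

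Let $z_j(x)$ be the orbit with initial velocity $x\in I$. Let $\tilde z_j(x')$ be the orbit started at time $r$ from position $y_r$ with velocity $x'$, where $|x'-v_r|\le e^{-\gamma k'-(D-5)\ell}$. By (8), the derivatives of $\Pi z_t$ and $\Pi\tilde z_t$ are $|\mathbf p|$ and $\pm|\mathbf q|$, up to factors $1+O(e^{-4\ell})$. The range of $\Pi\tilde z_t$ thus contains that of $\Pi z_t$, and the equation

$$\Pi\tilde z_t(h(x))=\Pi z_t(x)$$

defines a diffeomorphism $h$ of $I$ onto an interval $J\ni v_r$. Its derivative is constant up to a factor $1+O(e^{-4\ell})$, and $e^{-\gamma k'-(D+3)\ell}\le|J|\le1$.

Put $W_j=\tilde z_j(h(x))-z_j(x)$. Then $|W_r|\le e^{-\gamma k'}$, $\Pi W_t=0$, and $W_t=\tilde A_{r,t}W_r$ for a perturbed product. Since this product has determinant one,

$$|W_t|\,|\Pi\tilde A_{r,t}e_1|=|W_r\wedge e_1|\le e^{-\gamma k'}.$$

By (8), $|\Pi\tilde A_{r,t}e_1|\ge1$. During the next $k$ steps, the matched orbits therefore stay within $n^ke^{-\gamma k'}\le e^{-k}$ of each other. Change variables by $h$ and apply Definition 2 to $S^r(F,v)$ and $J$. $\square$

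### B.5 Proof of Lemma 3.5

Choose $t_0$ uniformly in $\{k',\dots,k'+k-1\}$, independently of $v$, and put $t_i=t_0+ik$ while this is at most $n$. Call $v$ *admissible* if $(F,v)$ is $n$-good and $S^{t_i-k'}(F,v)$ is mixing whenever $|v_{t_i}|\ge u$. By (2) and (X), a good $v$ is admissible with probability at least $1-n^{1-c_0/2}/k\ge1-n^{-7a}$. Now condition on $t_0$.

Let $\mathcal P_i$ be a dyadic partition of $P_N$ with the mesh required by Lemma 3.4 at time $t_i$. An interval of $\mathcal P_i$ is *alive* if it contains an admissible point; choose one as its representative. It is *active* if, in addition, the representative has $|v_{t_i}|\ge u$. Let $\mathcal G_i$ be generated by the alive intervals and by all Borel subsets of the other intervals. This is a filtration.

On an active interval, put

$$X_{i+1}=\operatorname{sign}(v_{t_i})\sqrt k\;E\big[g_1\big((v_{t_{i+1}}-v_{t_i})/\sqrt k\big)\,\big|\,\mathcal G_{i+1}\big].$$

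By Lemma 3.4(i), removing the conditional expectation changes this by $O(e^{-\ell})$. Elsewhere put $X_{i+1}=\pm\sigma\sqrt k$, using the next of a sequence of independent fair coins, which we add to the filtration. Then $|X_i|\le\sqrt k\log n$, and Lemma 3.4(ii) gives

$$|E[X_{i+1}\mid\mathcal G_i]|\le3n^{-c_0}\sqrt k,\qquad|E[X_{i+1}^2\mid\mathcal G_i]-\sigma^2k|\le3n^{-c_0}k.$$

We use Skorokhod embedding (Hall and Heyde, 1980, Theorem A.1). It represents a martingale with differences $D_i$ as $B(\zeta_1+\dots+\zeta_j)$. Given the past, $\zeta_i$ has the same mean as $D_i^2$, and its $p$th moment is at most $C_p$ times that of $D_i^2$.

Apply this to the centered variables $X_i/\sigma$, conditionally on $\mathcal G_0$. The resulting $B$ is independent of $\bar v$. By Burkholder's inequality, outside a negligible event $|\zeta_1+\dots+\zeta_j-t_j|\le n^{1-a}$ for all $j$, and

$$\max_j\Big|\sum_{i\le j}X_i-\sigma B_{t_j}\Big|\le n^{1/2-a/3}.$$

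Let $v$ be admissible. At an active step, (R2) gives $X_{i+1}=|v_{t_{i+1}}|-|v_{t_i}|+O(e^{-\ell})$. During any other step $|v_t|\le2u$, by (2). By (O) there are at most $2n^{1-a/2}/k$ such steps. Outside a negligible event, their coins contribute at most $n^{1/2-a/4}\log n$ to any partial sum.

Each completed stretch of inactive steps starts with $|v_t|\le u+O(e^{-\ell})$ and ends with $|v_t|\ge u-O(e^{-\ell})$. Thus, with $f_t=|\bar v|+\sigma B_t$,

$$|v_{t_j}|=f_{t_j}+K_j+O(n^{1/2-a/4}\log n),$$

where $K_0=0$, and $K$ is nondecreasing and increases only at indices with $|v_{t_j}|\le2u$.

Up to the same error, nonnegativity of $|v_t|$ gives $K_j\ge\max_{i\le j}(-f_{t_i})^+$. Evaluating at the last increase of $K$ gives the reverse inequality. Since $\Gamma_t=f_t+\max_{r\le t}(-f_r)^+$, the claim holds at the times $t_j$. It extends to all $t$ by (2) and the modulus of continuity of $B$. $\square$

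### B.6 Proof of Lemma 3.6

Put $b=a/6$. We carry through the induction the extra property

$$\#\{0\le t\le n:|v_t|\le n^{1/2-b}\}\le n^{1-b+ab/4}.\tag{Z}$$

Let $Y_n$ be the set of pairs with $v\in P_N$ that are good and satisfy (Z) at every dyadic scale in $[N,n]$. Let $Y_{N/2}=\{v\in P_N\}$.

**Step 1: a deterministic bound on returns.** Let $Q(n)$ be the largest number of visits that an $S$-orbit can make to $Y_n$ in $n$ consecutive times. We claim that

$$Q(n)\le Nn^{1/2+a/4}.$$

This is trivial if $n^{1/2-a/4}\le N$. Otherwise choose a dyadic $n'$ within a factor $2$ of $n^{1-2b}/\log^3n$. Then $N\le n'<n$, so $Y_n\subset Y_{n'}$. Start the window at the first visit and cut it into blocks of length $n'$. By (2), a block containing a visit has $|v_t|\le n^{1/2-b}$ throughout. By (Z) there are at most $n^{1-b+ab/4}/n'$ such blocks. By induction,

$$Q(n)\le Nn^{1-b+ab/4}(n')^{-1/2+a/4}\le CNn^{1/2+a/4-ab/4}\log^2n,$$

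which proves the claim for large $N$. Invariance of $\mu$ now gives, for every measurable set $K$,

$$\sum_{t=0}^n\mu(Y_{n/2}\cap S^{-t}K)=\int_K\sum_{t=0}^n1_{Y_{n/2}}\circ S^{-t}\,d\mu\le3\min(n,Nn^{1/2+a/4})\,\mu(K).\tag{9}$$

**Step 2: the loss at one scale.** Remove from $Y_{n/2}$ the negligible sets of Lemmas 3.1 and 3.2. We check the other properties in turn.

*Property (O).* Apply (9) to $K=\{|v|\le w\}$ for dyadic $w\le n$, and use Markov's inequality. The loss in measure is at most $CNn^{-a/4}\log n$.

*Property (X).* By (2), $|v_t|\le2N+12\sqrt n\log n$ for $t\le n$. Lemma 3.3, (9) and Markov's inequality bound the loss by $CNn^{a/4-c_0/2}\log n$.

*Property (H).* The upper bound follows from Lemma 3.2, applied to all unit vectors. For the lower bound take $e=e_1$. It is enough to show that $t_*<t_1:=\lceil3n^{0.9985}/\gamma\rceil$. If not, then $|A_{0,t_1}e_1|<1$. When $t_1\le N$, this contradicts (R2) at scale $N$. When $t_1>N$, it contradicts (H) at the dyadic scale in $[t_1,2t_1)$, which is at most $n/2$. So there is no further loss.

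*Property (Z).* The expected number of $t\le n$ with $\Gamma_t\le2n^{1/2-b}$ is at most $Cn^{1-b}$. Since $b<a/5$, Lemma 3.5 and Markov's inequality bound the loss by $CNn^{-ab/4}$.

Hence $\mu(Y_{n/2}\setminus Y_n)\le CNn^{-a^2/24}$. Summing over dyadic $n\ge N$ completes the proof. $\square$

### B.7 Proof of Theorem 2.1

Let $Y^{(N)}$ be the set of pairs with $v\in P_N$ that are $n$-good for every dyadic $n\ge N$. Let $\mathcal Y$ be the union of the sets $S^tY^{(N)}$ over $t\in\mathbb Z$ and all large dyadic $N$. Define

$$\mathcal E=\big\{(y,x):\big(F(y+\cdot),\ \delta x/M+F(y)/2\big)\in\mathcal Y\big\}.$$

This set is $T$-invariant. Almost surely $V$, $V'$ and $V''$ grow at most logarithmically, so they are $O(\log t)$ along every orbit.

(a) By Lemma 3.6, $\mu(\{|v|\le w\}\setminus\mathcal Y)\le Cw^{1-a^2/24}$. As $F(0)$ has Gaussian tails, the same bound holds with $x$ in place of $v$. Apply the ergodic theorem to translations of $F$.

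(b) This follows from (H) at all large dyadic scales. The change of coordinates affects the norm of the derivative only by a factor $O(\log t)$.

(c) Fix $F$. First let $y_0=0$, and let $v$ have a density $g$ that vanishes unless $(F,v)\in Y^{(N)}$. Reweight the coupling of Lemma 3.5 by $2Ng(v)$. By absolute continuity, the approximation still holds with probability tending to one. The conditional expectation of $g$ given $\bar v$ tends to $g$ in $L^1$, and $B$ is independent of $\bar v$. So the reweighted law of $B$ tends to Wiener measure in total variation. Thus

$$|v_{\lfloor nt\rfloor}|/\sqrt n\Longrightarrow\sigma|B_t|\quad\text{on }[0,1]$$

along dyadic $n$. Brownian scaling extends this to all $n$ and all bounded time intervals.

A general absolutely continuous law on $\mathcal E$ splits into countably many pieces, each carried by the set corresponding to one $S^tY^{(N)}$. Shifting time by $t$ preserves absolute continuity and does not affect the limit. Disintegrate each shifted piece along vertical lines and use dominated convergence. Finally $x_t=(M/\delta)v_t+O(\log t)$, $V(y_t)=O(\log t)$ and $M\sigma/\delta=\delta\sigma_V$, which gives (c).

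(d) We use the twist theorem (Moser, 1962; Pöschel, 1982). Consider an elliptic fixed point of a $C^\infty$ area-preserving map, with no resonance of order at most four and nonzero first Birkhoff coefficient. The theorem states that invariant circles, on which the motion is quasi-periodic, fill a set of positive area in every neighbourhood of it.

For $F_0(y)=-y/2-y^3$, the origin is such a point. Indeed, the rotation angle $\phi$ at amplitude $R$ satisfies $2\cos\phi=\frac32-\frac34R^2+O(R^4)$. The hypotheses are open in $C^3[-1,1]$.

By A2, the Cameron–Martin space of $F$ contains all real $L^2$ functions with spectrum in $\{1\le|\xi|\le2\}$. These are dense in $C^3[-1,1]$, because a compactly supported distribution whose Fourier transform vanishes on an interval is zero. So every neighbourhood of $F_0$ has positive probability, and the ergodic theorem gives a union of invariant circles with positive density. Their orbits are bounded, so they violate (O) at large scales and lie outside $\mathcal E$. $\square$

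### B.8 Proof of Corollary 2.1

By Theorem 2.1(a), each $\mathcal E(s_i)$ has positive area. This gives the first claim. For a product density on $\prod_i\mathcal E(s_i)$, the sites are independent given $V$, and the limit follows from Theorem 2.1(c). Every density on this product set is an $L^1$ limit of finite mixtures of product densities, so the same limit holds for it. $\square$
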